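# THE LEAST NUMBER OF NONLINEAR EQUATIONS IN THE SPECIAL FORM OF A CONTROL SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of mapping a smooth system $\dot x=f(x,u)$ on $m$ scalar equations $y_i^{(n_i)}=H_i$ containing no derivatives of the control is considered. This form is the starting point of the stepwise synthesis of Korobov, Sklyar and Skoryk. We ask which orders $n_1,\ldots,n_m$ can be obtained by a local change of variables, and how small $m$ can be. For every smooth system we give necessary and sufficient conditions on an open dense set of points. They consist of one transversality condition and finitely many rank inequalities. The proof rests on a version of Rado's transversal theorem for derivatives of curves. For affine systems with independent inputs, the criterion determines at such points how many inputs must be added to achieve feedback linearizability. We prove that finding the least $m$ is NP-hard. At rest points the rank inequalities are not sufficient, and the problem contains Edmonds' problem on spaces of matrices. We also characterize, at generic points, the systems which can be mapped on staircase systems of a given width.

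## 1. Introduction

A feedback linearizable system can be written as a collection of integrator chains, one for each input, with all the nonlinearity gathered in the last equations of the chains. Most nonlinear systems are not linearizable. They too can be written as collections of chains if we allow more chains than inputs.

In this paper we study a system
$$\dot x=f(x,u),\qquad x\in X\subset\mathbb R^n,\quad u\in U,\tag{1.1}$$
where $X$ is open, $U$ is an arbitrary nonempty set and $f(\cdot,u)\in C^\infty$. We map it on systems of the special form
$$y_i^{(n_i)}=H_i\bigl(y_1,\ldots,y_1^{(n_1-1)},\ldots,y_m,\ldots,y_m^{(n_m-1)},u\bigr),\qquad i=1,\ldots,m.\tag{1.2}$$

Korobov, Sklyar and Skoryk [12] use this form, with a scalar control, to bring the $m$ subsystems to rest one after another. They start from a decomposition $f=a(x)+B(x)\beta(x,u)$, compute the orders from $a$ and $B$, and assume that suitable new variables exist. They observe that the decomposition is not unique. This leads to the following question.

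*Which orders can be obtained for a given system, and what is the least number of equations in its special form?*

By a *list* we mean positive integers $n_1\ge\ldots\ge n_m$ with sum $n$. The system *admits* the list at $x_0$ if a smooth nonsingular change of the state variables near $x_0$ takes (1.1) to (1.2). The list $(1,\ldots,1)$ is always admitted. We denote by $\mu(x_0)$ the least number of parts in an admitted list.

Our approach is as follows. The variable $y_i$ must be a function whose first $n_i-1$ time derivatives do not contain $u$. The differentials of all such functions, and of their derivatives of order less than $j$, span a space $E_{n_i-1,j}$. Hence it must be possible to choose a basis with one element in each of the $n$ spaces $E_{n_i-1,j}$, $1\le j\le n_i$. This necessary condition ignores the main constraint, namely that the elements with the same $i$ come from successive derivatives of one function. We prove that it is nevertheless sufficient if some function suitable for the longest chain varies along the motion with nonzero speed. Such a function serves as a clock.

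For example, the system
$$\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_1^2,\quad \dot x_4=x_1^3$$
has the form (1.2) with the list $(2,1,1)$ and is not linearizable. Put $y_1=x_2$, $y_2=x_3+x_2x_4$. Then $\dot y_1=x_1$ and $\dot y_2=x_1^2+x_1x_4+x_2x_1^3$, and the Jacobian of these four functions is $\pm x_1$. Thus two equations suffice wherever $x_1\ne0$, with $x_2$ as the clock. At the origin the clock stops and three equations are necessary, see (2.3) below.

For an affine system with $r$ independent inputs, the case $m=r$ is the feedback linearization problem. It was solved for triangular systems by Korobov [11], and in general by Jakubczyk and Respondek [8] and by Hunt, Su and Meyer [7]. The list is then unique and consists of the Brunovský indices [2]. For systems which are not linearizable, Marino [13] found the largest linearizable subsystem, which has at most $r$ chains and leaves the remaining equations unstructured. Fliess [6] obtained a single chain at the price of derivatives of the control.

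For $m>r$ our problem amounts to making the system linearizable by adding $m-r$ inputs. The completion problem for linear systems was solved by Baragaña and Zaballa [1]. Inputs are also constructed in the theory of flat inputs [14, 17]. There the outputs are prescribed, whereas here some inputs are prescribed and the outputs are unknown. We know of no earlier criterion for nonlinear systems and arbitrary lists.

Section 2 introduces the invariants. Section 3 proves a rank formula extending the linear case of Rado's theorem [16]. The criterion is Theorem 4.1, and Section 5 illustrates it by examples. Section 6 shows that it fails at rest points and that minimizing $m$ is NP-hard. Section 7 applies it to the staircase systems of [12]. All results are local. They concern the form (1.2), and not the additional sign conditions used in [12] to construct controls.

## 2. Invariants of the mappability on systems of a special form

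Fix $u_0\in U$ and put $a=f(\cdot,u_0)$, $b_u=f(\cdot,u)-a$. We write $d\varphi$ for the row of partial derivatives of a function $\varphi$, and put $L_a\varphi=d\varphi\,a$ and $\mathrm{ad}_ab=[a,b]=b_xa-a_xb$. The Lie derivative $L_a\omega$ of a row $\omega(x)$ is determined by linearity and the rules
$$L_a\,d\varphi=dL_a\varphi,\qquad L_a(\psi\omega)=(L_a\psi)\omega+\psi L_a\omega .$$

For $k\ge0$ let $\mathcal F_k$ be the space of smooth functions $\varphi$, each defined in some neighborhood of $x_0$, such that
$$L_{b_u}L_a^j\varphi\equiv0,\qquad u\in U,\quad 0\le j<k.$$
These are the functions whose first $k$ derivatives by virtue of (1.1) do not contain $u$. Clearly,
$$\mathcal F_{k+1}=\{\varphi\in\mathcal F_k:\ L_a\varphi\in\mathcal F_k\},\qquad k\ge1.\tag{2.1}$$

**Lemma 2.1.** *A list is admitted at $x_0$ if and only if there exist $\varphi_i\in\mathcal F_{n_i-1}$ for which the rows*
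$$dL_a^j\varphi_i(x_0),\qquad 0\le j<n_i,\quad 1\le i\le m,\tag{2.2}$$
*are linearly independent.*

*Proof.* Two functions of the state satisfy $\dot\varphi=\psi$ for all $u$ exactly when $L_a\varphi=\psi$ and all $L_{b_u}\varphi$ vanish. Hence the state variables of (1.2) must be $L_a^j\varphi_i$ with $\varphi_i\in\mathcal F_{n_i-1}$. Conversely, such functions give (1.2) whenever they form a coordinate system. ∎

If $a(x_0)=0$ and $A=a_x(x_0)$, then
$$dL_a^j\varphi(x_0)=d\varphi(x_0)A^j,\qquad\text{and hence}\qquad \mu(x_0)\ge n-\operatorname{rank}A.\tag{2.3}$$
Indeed, the $n-m$ rows (2.2) with $j\ge1$ lie in the row space of $A$.

Our invariants are the spaces
$$E_{k,l}=E_{k,l}(x_0)=\operatorname{Lin}\{dL_a^j\varphi(x_0):\ \varphi\in\mathcal F_k,\ 0\le j<l\},\qquad 0\le l\le k+1.$$
They do not depend on $u_0$, they increase with $l$, and $E_{k,0}=\{0\}$. Since $\varphi\in\mathcal F_{k+1}$ implies $\varphi,L_a\varphi\in\mathcal F_k$, we have
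$$E_{k+1,l+1}\subset E_{k,l},\qquad l\ge1.\tag{2.4}$$

These spaces can be found without solving partial differential equations. Let $\mathcal G_k$ be the Lie algebra generated by the fields $\mathrm{ad}_a^jb_u$, $j<k$, $u\in U$. Let $G_k(x)$ be the space of its values at $x$, with $G_0=\{0\}$.

**Lemma 2.2.** (a) *$\mathcal F_k$ consists of the common first integrals of the fields of $\mathcal G_k$. In particular, a smooth function of elements of $\mathcal F_k$ belongs to $\mathcal F_k$.*

(b) *Suppose $\dim G_k$ is constant near $x_0$, and let smooth rows $\omega_s(x)$ form a basis of the annihilator of $G_k(x)$. Then, near $x_0$, the space $E_{k,l}(x)$ is spanned by the rows $L_a^j\omega_s(x)$, $j<l$.*

*Proof.* We use the standard identity
$$L_{\mathrm{ad}_a^{i+1}b}L_a^j\varphi=L_aL_{\mathrm{ad}_a^ib}L_a^j\varphi-L_{\mathrm{ad}_a^ib}L_a^{j+1}\varphi .$$
By induction on $k$, it shows that each of the two properties in (a) is equivalent to $L_{\mathrm{ad}_a^ib_u}L_a^j\varphi\equiv0$ for all $u$ and $i+j<k$.

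In (b), the distribution $G_k$ is involutive. By the Frobenius theorem, each $\omega_s$ is a combination, with smooth coefficients, of differentials of functions from $\mathcal F_k$. Conversely, each such differential is a combination of the $\omega_s$. The Leibniz rule completes the proof. ∎

We call $x_0$ *regular* if $G_1,\ldots,G_{n-1}$ have constant dimensions near $x_0$. We call it *strongly regular* if the same also holds for all sums of the spaces $E_{k,l}(x)$ with $k<n$. The rank of a family of smooth vectors is lower semicontinuous, so both kinds of points form open dense sets.

**Lemma 2.3.** *Let $W_0\subset\ldots\subset W_N$ be smooth codistributions of constant dimensions. Suppose $L_aW_{j-1}\subset W_j$ and $W_{j+1}=W_j+L_aW_j$ for $1\le j<N$. Then $\dim W_j$ is a concave function of $j$.*

*Proof.* On sections of $W_j$, the map $\omega\mapsto L_a\omega \bmod W_j$ commutes with multiplication by functions. At each point it therefore induces a linear map of $W_j/W_{j-1}$ onto $W_{j+1}/W_j$. ∎

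## 3. Independence of derivatives of curves

In this section we solve an auxiliary problem about curves in a linear space and then connect it with the system (1.1).

### 3.1. The rank formula

Let $V$ be a finite-dimensional real space. Let $\mathcal C_1,\ldots,\mathcal C_m$ be linear spaces of germs at $t=0$ of smooth curves in $V$, and put
$$V_i(l)=\operatorname{Lin}\{c^{(j)}(0):\ c\in\mathcal C_i,\ 0\le j<l\}.$$

**Theorem 3.1.** *Suppose each $\mathcal C_i$ is closed under multiplication by $t$. Then for any positive integers $n_1,\ldots,n_m$*
$$\max_{c_i\in\mathcal C_i}\operatorname{rank}\{c_i^{(j)}(0):\ j<n_i,\ i\le m\}=\min_{0\le l_i\le n_i}\Bigl[\dim\sum_{i=1}^mV_i(l_i)+\sum_{i=1}^m(n_i-l_i)\Bigr].\tag{3.1}$$

For $n_1=\ldots=n_m=1$ this is Rado's theorem for subspaces [16]. The proof combines two known devices: perturbation of a matrix of maximal rank, as in Flanders [5], and multiplication by powers of $t$, as in the construction of cyclic vectors [10].

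*Proof.* The vectors with $j<l_i$ lie in $\sum V_i(l_i)$, and there are $\sum(n_i-l_i)$ other vectors. So the left side does not exceed the right side.

For $l=(l_1,\ldots,l_m)$ let $\mathcal P_l$ be the space of tuples of polynomials $p=(p_1,\ldots,p_m)$ with $\deg p_i<l_i$. For $c=(c_1,\ldots,c_m)$ put
$$T_cp=\sum_{i=1}^m\bigl[p_i(d/dt)c_i\bigr](0).$$
Write $\mathbf n=(n_1,\ldots,n_m)$. The rank in (3.1) is the rank of $T_c$ on $\mathcal P_{\mathbf n}$. The maps $T_c$ on $\mathcal P_{\mathbf n}$ form a finite-dimensional linear space, and the rank on a given $\mathcal P_l$ is maximal outside a proper algebraic subset of it. Hence we can fix $c$ which maximizes the rank on all $\mathcal P_l$, $l\le\mathbf n$, simultaneously.

Let $\mathcal N$ be the kernel of $T_c$ in $\mathcal P_{\mathbf n}$. Let $l$ be the least multi-index with $\mathcal N\subset\mathcal P_l$, and put $I=T_c\mathcal P_l$. Then
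$$\dim I=\sum l_i-\dim\mathcal N.\tag{3.2}$$

We claim that
$$T_{\tilde c}\,\mathcal N\subset I\qquad\text{for all }\tilde c\in\mathcal C_1\times\ldots\times\mathcal C_m.\tag{3.3}$$
Suppose $p\in\mathcal N$ and $T_{\tilde c}p\notin I$. Choose $p^1,\ldots,p^r\in\mathcal P_l$ whose images under $T_c$ form a basis of $I$. For small $\varepsilon\ne0$ the vectors
$$T_{c+\varepsilon\tilde c}\,p^1,\ \ldots,\ T_{c+\varepsilon\tilde c}\,p^r,\qquad \varepsilon^{-1}T_{c+\varepsilon\tilde c}\,p=T_{\tilde c}p$$
are independent. This contradicts the maximality of the rank on $\mathcal P_l$ and proves (3.3).

Fix $i$ with $l_i>0$. By the choice of $l$, there exists $p\in\mathcal N$ with $\deg p_i=l_i-1$. Take any $e\in\mathcal C_i$ and $\nu\ge0$. Apply (3.3) to the tuple whose $i$-th component is $t^\nu e$ and whose other components are zero. The Leibniz rule gives
$$\bigl[p_i^{(\nu)}(d/dt)e\bigr](0)=\bigl[p_i(d/dt)(t^\nu e)\bigr](0)\in I.$$
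The derivatives $p_i^{(\nu)}$ span all polynomials of degree less than $l_i$. Hence $V_i(l_i)\subset I$. Now (3.2) yields
$$\operatorname{rank}T_c=\sum n_i-\dim\mathcal N=\dim I+\sum(n_i-l_i)\ge\dim\sum V_i(l_i)+\sum(n_i-l_i).\qquad∎$$

### 3.2. Curves generated by the control system

Let $g^t$ be the local flow of $a$, and put $\gamma(t)=g^t(x_0)$. To a function $\varphi$ we assign the curve of rows
$$c_\varphi(t)=d(\varphi\circ g^t)(x_0)=d\varphi(\gamma(t))\,g^t_x(x_0).$$
Then
$$c_\varphi^{(j)}(0)=dL_a^j\varphi(x_0).\tag{3.4}$$

**Lemma 3.2.** *Suppose $L_a\tau(x_0)\ne0$ for some $\tau\in\mathcal F_k$. Then the space $\{c_\varphi:\varphi\in\mathcal F_k\}$ is closed under multiplication by $t$.*

*Proof.* Compose $\tau$ with the local inverse of $t\mapsto\tau(\gamma(t))$. In this way we may assume that $\tau(\gamma(t))=t$. For $\varphi\in\mathcal F_k$ put
$$\psi(x)=\tau(x)\varphi(x)-\int_0^{\tau(x)}\varphi(\gamma(s))\,ds.$$
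By Lemma 2.2(a), $\psi\in\mathcal F_k$. Further,
$$d\psi=\tau\,d\varphi+\bigl(\varphi-\varphi(\gamma(\tau))\bigr)d\tau .$$
At the point $\gamma(t)$ this equals $t\,d\varphi$. Thus $c_\psi=tc_\varphi$. ∎

## 4. Main result

For a given list we use the condition
$$L_a\tau(x_0)\ne0\quad\text{for some }\tau\in\mathcal F_{n_1-1}.\tag{4.1}$$
By Lemma 2.2, at a regular point it means that $a(x_0)\notin G_{n_1-1}(x_0)$.

**Theorem 4.1.** *Consider the system (1.1) and a list $(n_1,\ldots,n_m)$, and suppose (4.1) holds. Then the following statements are equivalent:*

(i) *the list is admitted at $x_0$;*

(ii) *there exist linearly independent rows $\omega_{ij}\in E_{n_i-1,j}$, $1\le j\le n_i$, $1\le i\le m$;*

(iii) *for all integers $0\le l_i\le n_i$*
$$\dim\bigl(E_{n_1-1,l_1}+\ldots+E_{n_m-1,l_m}\bigr)\ge l_1+\ldots+l_m.\tag{4.2}$$

*The implications* (i) ⇒ (ii) ⇒ (iii) *hold without (4.1).*

*Proof.* If (i) holds, then the rows (2.2) give (ii). If (ii) holds, then the sum in (4.2) contains the independent rows $\omega_{ij}$ with $j\le l_i$, which gives (iii).

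Assume (iii) and put $\mathcal C_i=\{c_\varphi:\varphi\in\mathcal F_{n_i-1}\}$. The function $\tau$ from (4.1) belongs to every $\mathcal F_{n_i-1}$, so by Lemma 3.2 these spaces are closed under multiplication by $t$. By (3.4), $V_i(l)=E_{n_i-1,l}$. By (4.2), the right side of (3.1) equals $n$. Theorem 3.1 therefore provides functions $\varphi_i$ with independent rows (2.2), and Lemma 2.1 gives (i). ∎

At a regular point the change of variables is easy to construct. The rows (2.2) depend only on the Taylor polynomials of the $\varphi_i$ of degrees $n_i$. So we may take $\varphi_i$ to be a polynomial of degree at most $n_i$ in a complete set of independent first integrals of $G_{n_i-1}$. If the list is admitted, then every choice of coefficients outside a proper algebraic subset is suitable.

**Corollary 4.2.** *There is an open dense subset of $X$ at whose points a list with $n_1\ge2$ is admitted if and only if $a(x_0)\notin G_{n_1-1}(x_0)$ and (4.2) holds.*

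*Proof.* The sets $S_k=\{x:a(x)\in G_k(x)\}$, $k<n$, are closed in the set of regular points. Remove their boundaries, which are nowhere dense. At a remaining point outside $S_{n_1-1}$, apply Theorem 4.1. Near an interior point of $S_{n_1-1}$ we have $L_a\varphi\equiv0$ for all $\varphi\in\mathcal F_{n_1-1}$, so the list is not admitted there. ∎

In the following case the least number of equations is given by a formula.

**Corollary 4.3.** *Suppose $G_k$ and $E_{k,1},\ldots,E_{k,k+1}$ have constant dimensions near $x_0$, $a(x_0)\notin G_k(x_0)$ and $\dim E_{k,k+1}=n$. Then every list with $n_1\le k+1$ is admitted at $x_0$. If also $G_{k+1}(x_0)=\mathbb R^n$, then no other list is admitted and*
$$\mu(x_0)=\lceil n/(k+1)\rceil .$$

*Proof.* Condition (4.1) holds since $\mathcal F_k\subset\mathcal F_{n_1-1}$. Given $l\ne0$, put $s=\min\{n_i-l_i:l_i>0\}$. By (2.4), the sum in (4.2) contains $E_{k,k+1-s}$. By Lemma 2.3,
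$$\dim E_{k,k+1-s}\ge n\Bigl(1-\frac s{k+1}\Bigr)=\sum_in_i\Bigl(1-\frac s{k+1}\Bigr)\ge\sum_i\max\{n_i-s,0\}\ge\sum_il_i .$$
If $G_{k+1}(x_0)=\mathbb R^n$, then $d\varphi(x_0)=0$ for all $\varphi\in\mathcal F_{k+1}$. Hence no part can exceed $k+1$. ∎

Condition (4.1) disappears if time itself may be used as the clock.

**Corollary 4.4.** *Let $x_0$ be arbitrary. The inequalities (4.2) hold if and only if some smooth change of variables $z=Z(t,x)$ near $(0,x_0)$ takes (1.1) to the form (1.2), with the $H_i$ depending also on $t$.*

*Proof.* Apply Lemma 2.2(a) to the system extended by $\dot t=1$. It shows that the first $k$ derivatives of $\varphi(t,x)$ do not contain $u$ exactly when all the functions $\varphi(t,\cdot)$ are first integrals of $\mathcal G_k$. For such $\varphi$, the curves $d_x[\varphi(t,g^tx)](x_0)$ form a space closed under multiplication by $t$. Their derivatives at $t=0$ are $d_x(\partial_t+L_a)^j\varphi(0,x_0)$, and those with $j<l$ span $E_{k,l}$. Now use Theorem 3.1 and the argument of Lemma 2.1. ∎

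## 5. Examples

We apply the results of Section 4 to three types of systems.

**5.1.** Consider an affine system $\dot x=a(x)+\sum_{i=1}^ru_ib_i(x)$, $u\in\mathbb R^r$, with independent $b_i(x_0)$. It admits a list with $m$ parts exactly when $m-r$ input fields can be added so that it becomes locally feedback equivalent to the Brunovský form with these indices. Indeed, in the variables of (1.2) the fields $b_i$ act only on the last equations of the chains, and we can complete them to a basis of these $m$ directions. Conversely, setting the added inputs equal to zero in linearizing variables gives (1.2). Thus the least number of inputs to be added is $\mu(x_0)-r$.

Let $r=1$, and suppose $b(x_0)$ is collinear neither with $a(x_0)$ nor with $[a,b](x_0)$. Then $E_{1,1}$ is the annihilator of $b$. For its sections we have $(L_a\omega)b=-\omega[a,b]$, so $\dim E_{1,2}=n$. By Corollary 4.3, $\mu(x_0)\le\lceil n/2\rceil$. Equality holds in the generic case where $b,\mathrm{ad}_ba,\ldots,\mathrm{ad}_b^{n-1}a$ are independent at $x_0$. Such a system needs exactly $\lceil n/2\rceil-1$ additional inputs.

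**5.2.** Consider the system of odd powers from [12, Section 5.2], driven through $k\ge1$ integrators:
$$\dot x_i=w^{2i-1},\quad i=1,\ldots,p,\qquad w^{(k)}=u.$$
Here $n=p+k$ and $G_k$ is spanned by the fields $\partial/\partial w^{(j)}$. The derivatives of $(w,w^3,\ldots,w^{2p-1})$ with respect to $w$ span $\mathbb R^p$ at every point, so $G_{k+1}=\mathbb R^n$. For $l\ge1$ the space $E_{k,l}$ is spanned by the $dx_i$ and by $dw^{(j)}$, $j<l-1$. Corollary 4.3 gives
$$\mu=\lceil(p+k)/(k+1)\rceil\qquad\text{for }w\ne0.$$
At the origin $\operatorname{rank}A=k$. By (2.3), $\mu(0)\ge p$, and the functions $x_1,\ldots,x_p$ attain this bound.

**5.3.** In the linearization algorithm one chooses the longest chains first. This rule does not minimize $m$ in general. Consider the system of dimension $14$
$$\ddot z_1=w,\quad \ddot z_2=v_1+w^2,\quad \ddot z_3=v_2+w^3,\quad \ddot w=u,\quad v_1^{(3)}=u^3,\quad v_2^{(3)}=u^5 .$$
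The space $\mathcal F_1$ consists of the functions independent of $\dot w,\ddot v_1,\ddot v_2$. By (2.1), $\mathcal F_2$ consists of the functions of $z,\dot z,v$, the space $\mathcal F_3$ of the functions of $z$, and $\mathcal F_4$ of the constants. So all parts are at most $4$, and $\mu\ge4$.

The twelve rows $dL_a^jz_\beta$, $j\le3$, form a basis of $E_{3,4}$. They span the differentials of all state variables except $\ddot v_1,\ddot v_2$. Hence $(4,4,4,1,1)$ is admitted. The list $(4,4,4,2)$ is not admitted, since $\dim(E_{3,4}+E_{1,1})=12<13$. Thus the rule produces five equations.

However, the functions $z_1$, $z_2+z_1z_3$, $v_1$, $v_2$ give the list $(4,4,3,3)$. To see this, work modulo the differentials of the first, third and fourth chains. The differentials of the second chain are then
$$dz_2+z_1dz_3,\quad d\dot z_2+\dot z_1dz_3+z_1d\dot z_3,\quad w\,dz_3+2\dot z_1d\dot z_3,\quad \dot w\,dz_3+3w\,d\dot z_3 .$$
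They are independent where $3w^2\ne2\dot z_1\dot w$, and at such points $\mu=4$.

## 6. Rest points and complexity of the minimization

In this section we consider one family of polynomial single input systems, which are themselves of the form (1.2).

Take positive integers $N_1,\ldots,N_p\le N$ and $K\ge\max\{N,2\}$. Let $W$ be the space of linear forms in the variables $v_\alpha^{(j)}$, $0\le j<N_\alpha$, and let $\pi:W\to\mathbb R^D$ be a linear surjection. Put $\rho_1=0$, and let $\rho_2,\ldots,\rho_q$ be a basis of its kernel. Consider the system
$$\dot w=u,\qquad v_\alpha^{(N_\alpha)}=u^{2\alpha+1}\ \ (1\le\alpha\le p),\qquad z_\beta^{(K)}=\rho_\beta+w^\beta\ \ (1\le\beta\le q),\tag{6.1}$$
with $|u|\le1$ and $u_0=0$. Its dimension is $n=q(K+1)+D$.

Assign the *level* $0$ to $w$, the level $N_\alpha-1-j$ to $v_\alpha^{(j)}$, and the level $K-j$ to $z_\beta^{(j)}$. Identify linear forms with their differentials. Extend $\pi$ to all rows by $\pi(dw)=0$ and $\pi(dz_\beta^{(j)})=0$, $j<K$.

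**Lemma 6.1.** *The system (6.1) has the following properties.*

(a) *$G_k$ is spanned by the coordinate fields of level less than $k$. In particular, all points are regular and all parts of an admitted list are at most $K+1$.*

(b) *At every point the rows $dL_a^jz_\beta$, $0\le j\le K$, form a basis of the kernel of the extended map $\pi$. For $1\le l\le\lambda\le K+1$,*
$$\pi E_{\lambda-1,l}=\operatorname{Lin}\{\pi(v_\alpha^{(j)}):\ N_\alpha\ge\lambda,\ \ N_\alpha-1-j\ge\lambda-l\}.\tag{6.2}$$

(c) *Let $\dot z_1\ne0$ at $x_0$. Suppose positive integers $\lambda_i\le N$ have sum $D$ and satisfy $\dim\sum\pi E_{\lambda_i-1,l_i}\ge\sum l_i$ for all $0\le l_i\le\lambda_i$. Then the list formed by $q$ parts $K+1$ and the parts $\lambda_i$ is admitted at $x_0$.*

*Proof.* (a) A coordinate of level at least $k$ belongs to $\mathcal F_k$, so $G_k$ is contained in the stated span. For $k=1$ equality holds because the powers of $u$ are linearly independent. The fields
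$$\mathrm{ad}_{\partial/\partial w}^{\,i}\,a=\sum_\beta\frac{d^iw^\beta}{dw^i}\,\frac{\partial}{\partial z_\beta^{(K-1)}},\qquad i=1,\ldots,q,$$
belong to $\mathcal G_2$ and span all $\partial/\partial z_\beta^{(K-1)}$ at every point. Modulo these fields, for $j\ge1$,
$$[\partial/\partial v_\alpha^{(j)},a]=\partial/\partial v_\alpha^{(j-1)},\qquad[\partial/\partial z_\beta^{(j)},a]=\partial/\partial z_\beta^{(j-1)}.$$
If $G_k$ has constant dimension, then $[a,\mathcal G_k]\subset\mathcal G_{k+1}$ implies that the bracket of $a$ with any section of $G_k$ takes values in $G_{k+1}$. Equality now follows by induction on $k$.

(b) The first assertion follows from $dL_a^Kz_\beta=\rho_\beta+\beta w^{\beta-1}dw$. By Lemma 2.2, $E_{\lambda-1,l}$ is spanned by the rows $dL_a^j\xi$ with $j<l$, where $\xi$ runs over the coordinates of level at least $\lambda-1$. The rows coming from $z$ and $w$ lie in the kernel of $\pi$. Those coming from $v$ give (6.2).

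(c) Apply Lemma 3.2 with $\tau=z_1$, and then Theorem 3.1 to the spaces $\{\pi c_\varphi:\varphi\in\mathcal F_{\lambda_i-1}\}$. We obtain chains of orders $\lambda_i$ whose differentials are mapped by $\pi$ on a basis of $\mathbb R^D$. By (b), the chains of $z_1,\ldots,z_q$ complete them to a coordinate system. ∎

Edmonds' problem [3] asks whether the linear span of given $D\times D$ matrices $M_1,\ldots,M_p$ contains a nonsingular matrix. We may assume that $D\ge2$ and that the columns of these matrices together span $\mathbb R^D$.

**Theorem 6.2.** *In (6.1) take $N_\alpha=N=K=D$, and let $\pi(v_\alpha^{(j)})$ be the $(j+1)$-th column of $M_\alpha$. Then $\mu(0)\ge q+1$, with equality if and only if $\det\sum\theta_\alpha M_\alpha\ne0$ for some $\theta\in\mathbb R^p$.*

*Proof.* All parts are at most $D+1$, and $n=(q+1)(D+1)-1$. Hence $m\ge q+1$, and the only candidate with $q+1$ parts is $(D+1,\ldots,D+1,D)$.

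By Lemma 6.1(b), the differentials of the $q$ long chains lie in the kernel of $\pi$ and can be chosen to span it. So the list is admitted at the origin exactly when, for some $\varphi\in\mathcal F_{D-1}$, the vectors $\pi(dL_a^j\varphi(0))$, $j<D$, form a basis.

The row $d\varphi(0)$ is an arbitrary combination $\sum\theta_\alpha dv_\alpha$ plus a combination of the $dz_\beta$ and $d\dot z_\beta$. By (2.3), we may replace $\varphi$ by its linear part. The vectors in question are then the columns of $\sum\theta_\alpha M_\alpha$. ∎

For instance, let $M_1,M_2,M_3$ be a basis of the skew-symmetric $3\times3$ matrices. Then $q=7$ and $n=31$. By (6.2), the spaces $\pi E_{2,1},\pi E_{2,2},\pi E_{2,3}$ have dimensions $2,3,3$. So the list $(4,\ldots,4,3)$ satisfies conditions (ii) and (iii) of Theorem 4.1 at every point, and it is admitted wherever $\dot z_1\ne0$. It is not admitted at the origin, since all skew-symmetric $3\times3$ matrices are singular. Thus (4.1) cannot be omitted.

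We return to points where (4.1) holds. If rational rows spanning the spaces $E_{k,l}$ are given, then condition (ii) for one list can be checked in polynomial time by matroid intersection [4]. Minimization over lists is harder. In the known hardness result for actuator placement [15], the inputs are restricted to coordinate directions. No restriction of that kind is imposed here.

**Theorem 6.3.** *Deciding whether $\mu(x_0)$ is at most a given number is NP-hard, already for systems (6.1) with coefficients $0,\pm1$ and points $x_0$ with $\dot z_1\ne0$.*

*Proof.* We reduce from the vertex cover problem [9]. Consider a graph with vertices $1,\ldots,R$ and edges numbered $1,\ldots,J-1$, and an integer $1\le T\le R$. Put
$$P=2TR+3R+J+1,\quad N=P+R,\quad D=2TP,\quad K=(2T+1)N.$$
Note that $(2T-1)N<D$.

Let $1\le\lambda\le N$. For $j<J$ put $\varepsilon_j(\lambda)=1$ if $\lambda-P$ is an end of the $j$-th edge. Put $\varepsilon_J(\lambda)=1$ if $\lambda<P$. In all other cases put $\varepsilon_j(\lambda)=0$. Define $h_0=0$, $\delta_0=0$ and
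$$h_j(\lambda)=\varepsilon_j(\lambda)+N-\lambda+j\quad(1\le j\le J),$$
$$\delta_j=2T(R+j)+1\quad(1\le j<J),\qquad \delta_J=2T(R+J)+T.$$
Then $\delta_0<\ldots<\delta_J\le D$. The numbers $h_j(\lambda)$ are nondecreasing in $j$ and nonincreasing in $\lambda$, and $h_j(\lambda)\le\lambda$ for $\lambda\ge P-R$. Hence the index
$$\iota(\lambda,s)=\max\{j:\ h_j(\lambda)\le s\},\qquad 0\le s<\lambda,$$
is nondecreasing in both arguments, and $\iota(\lambda,0)=0$. Let $Q_j\subset\mathbb R^D$ be spanned by the unit vectors $e_\nu$ with $\nu>\delta_j$.

In (6.1) take one variable $v_{\lambda,\nu}$ of order $\lambda$ for each $\lambda\le N$ and $\nu\le D$. Let $\pi$ send its derivative of level $s$ to $e_\nu$ if $\nu>\delta_{\iota(\lambda,s)}$, and to zero otherwise. This map is onto. Its kernel has a basis consisting of variables and differences of two variables, so the system is constructed in polynomial time. By (6.2),
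$$\pi E_{\lambda-1,l}=Q_{\iota(\lambda,\lambda-l)}\quad(1\le l\le\lambda\le N),\qquad \pi E_{\lambda-1,l}=\{0\}\quad(\lambda>N).\tag{6.3}$$
We show that $\mu(x_0)\le q+2T$ exactly when the graph has a cover with at most $T$ vertices.

*Suppose a cover exists.* Enlarge it to $T$ vertices. For each of its vertices $\sigma$ take the two numbers $P\pm\sigma$, and denote all these numbers by $\lambda_1,\ldots,\lambda_{2T}$. Then $\sum\lambda_i=D$ and $\sum_ih_j(\lambda_i)\ge\delta_j$ for all $j$.

Given $0\le l_i\le\lambda_i$, not all zero, let $j$ be the least of the indices $\iota(\lambda_i,\lambda_i-l_i)$ with $l_i>0$. Then $\lambda_i-l_i\ge h_j(\lambda_i)$ for every $i$, including those with $l_i=0$. Therefore
$$\sum l_i\le D-\delta_j=\dim Q_j=\dim\sum\pi E_{\lambda_i-1,l_i}.$$
By Lemma 6.1(c), $\mu(x_0)\le q+2T$.

*Conversely, suppose a list with at most $q+2T$ parts is admitted.* At least $q$ parts exceed $N$, since otherwise the sum of all parts would be at most $(q-1)(K+1)+(2T+1)N<n$. So at most $2T$ parts $\lambda_i$ do not exceed $N$. By (6.3), the images under $\pi$ of the differentials of the corresponding chains must span $\mathbb R^D$. Hence $\sum\lambda_i\ge D>(2T-1)N$, and there are exactly $2T$ such parts.

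By (6.3) again, a chain of order $\lambda_i$ gives at most $h_j(\lambda_i)$ images outside $Q_j$. Since $Q_j$ has codimension $\delta_j$, for $j\ge1$ we get
$$\delta_j\le\sum_ih_j(\lambda_i)\le\sum_i\varepsilon_j(\lambda_i)+2T(R+j).$$
For $j=J$ this shows that at least $T$ of the $\lambda_i$ are less than $P$, so at most $T$ exceed $P$. For $j<J$ it shows that the vertices $\lambda_i-P$ with $\lambda_i>P$ cover the $j$-th edge. ∎

## 7. Mappability on staircase systems

The first class of staircase systems introduced in [12] has the form
$$\begin{cases}\dot x_i=f_i(x_1,\ldots,x_{i+m}),& 1\le i\le n-m,\\ \dot x_i=f_i(x_1,\ldots,x_n,u),& n-m<i\le n,\end{cases}\qquad 1\le m<n.\tag{7.1}$$
We require $\partial f_i/\partial x_{i+m}\ne0$ for $i\le n-m$, and call $m$ the *width*. Width one gives the triangular systems [11]. For width two, a map of (7.1) on (1.2) is given in [12]. We now determine which systems can be brought to the form (7.1). Write $n=km+r$ with $1\le r\le m$, so that $k\ge1$.

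**Theorem 7.1.** *Let $x_0$ be strongly regular and $a(x_0)\notin G_k(x_0)$. The system (1.1) can be mapped near $x_0$ on a staircase system (7.1) of width $m$ if and only if*
$$\dim(E_{k,k+1}+E_{k-1,l})\ge r(k+1)+(m-r)l,\qquad l=0,\ldots,k.\tag{7.2}$$
*If $m$ divides $n$, this reduces to the single condition $\dim E_{k,k+1}=n$.*

*Proof.* Consider (7.1), and let $1\le i\le m$ and $i+jm\le n$. By induction on $j$, the function $L_a^jx_i$ depends only on $x_1,\ldots,x_{i+jm}$ and has a nonzero derivative with respect to the last of them. It is annihilated by all $b_u$ when $i+jm\le n-m$. So these functions have a nonsingular triangular Jacobi matrix, and they give the list with $r$ parts $k+1$ and $m-r$ parts $k$. Conversely, a system (1.2) with this list takes the form (7.1) under the numbering $x_{i+jm}=y_i^{(j)}$.

Put $e(s,l)=\dim(E_{k,s}+E_{k-1,l})$. In (4.2) it suffices to take equal $l_i$ for equal parts. So by Theorem 4.1 the list is admitted exactly when
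$$e(s,l)\ge rs+(m-r)l,\qquad 0\le s\le k+1,\quad 0\le l\le k.\tag{7.3}$$
The inequalities (7.2) are those with $s=k+1$. We show that they imply the others.

By Lemma 2.3, $e(s,0)$ is concave in $s$. Since $e(0,0)=0$, we get (7.3) for $l=0$.

Next fix $1\le\sigma\le k+1$ and apply Lemma 2.3 to
$$W_j=E_{k,\sigma+j}+E_{k-1,j},\qquad 0\le j\le k+1-\sigma .$$
The function $e(\sigma+j,j)$ is concave in $j$, the right side of (7.3) is affine in $j$, and the inequality holds at both ends. This proves (7.3) for $s>l$.

Finally, let $s\le l$ and $l\ge1$. By (2.4), $e(s,l)=e(l+1,l)$, so (7.3) follows from the previous case.

If $m$ divides $n$, then $r=m$ and all the inequalities (7.2) follow from the one with $l=0$. ∎

If $a\in G_k$ throughout a neighborhood of $x_0$, then the list above is not admitted, as in the proof of Corollary 4.2. Hence Theorem 7.1 determines all possible widths on an open dense set of points.
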